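\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\nvec}{\mathbf{n}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcM}{\mathcal{M}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=\upshape(\roman*)}

\begin{document}

\title{The MINI element on extruded glacier meshes: sharp \emph{inf-sup} bounds and spurious pressure modes at the ice margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

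\begin{abstract}
The \emph{inf-sup} constant $c_0$ of the MINI element is examined on vertically extruded simplicial meshes in two and three dimensions. Helanow and Ahlkrona observed that this constant, and with it their block preconditioner, deteriorates on a glacier with a cusp-like head, and suggested poor element quality as the cause. We show that on extruded meshes flat elements are by themselves harmless, and we identify what is not. We assume a no-slip bed, stress-free conditions elsewhere, a shape-regular footprint mesh, bounded slopes, elements that are not much taller than wide, and a ratio of neighboring non-zero ice thicknesses below an explicit threshold. If the thickness is positive, then $c_0\gtrsim\Lambda^{-1}\geq N^{-1/2}$ for every aspect ratio, where $N$ is the number of layers and $\Lambda$ is computed from the layer thicknesses column by column. The order $\Lambda^{-1}$ is exact on quasi-uniform footprints (three-colorable ones in three dimensions). In two dimensions the threshold is $7+4\sqrt3$ and cannot be improved. If the ice tapers off to zero thickness over a nearly planar bed, there is exactly one spurious pressure mode per margin vertex, and the previous bounds hold once the margin pressures are removed. For a cusp of thickness $x^\alpha$, $1\le\alpha\le2$, uniform refinement gives $c_0\simeq h^{\max\{1/2,\alpha-1\}}$. Up to the viscosity contrast, the estimates carry over to the eigenvalues of the preconditioned Schur complement.
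\end{abstract}

\section{Introduction}\label{sec:intro}
Glaciers and ice sheets are thin compared with their horizontal extent. They are therefore usually meshed by extruding a triangulation of the footprint in $N$ layers from bed to surface. The resulting elements are flat, and they degenerate further where the ice thins out. The classical stability theory of mixed finite elements assumes shape regularity and does not cover such meshes. This matters for iterative solvers, because the \emph{inf-sup} constant $c_0$ controls the lower end of the spectrum when the Schur complement is preconditioned by a pressure mass matrix.

\citet{HA} studied such preconditioners for the power-law Stokes equations. On Haut Glacier d'Arolla they found that the MINI element behaves quite differently from the Taylor-Hood element. Under two refinements of an unstructured mesh its \emph{inf-sup} constant fell from $0.146$ to $0.085$ to $0.012$, while the preconditioner behaved well on an extruded mesh with seven layers. They attributed the loss to badly shaped elements at the cusp-like head of the glacier.

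Extruded meshes, however, can have arbitrarily small angles too. The question of this study is which features of a glacier mesh actually determine the stability of the MINI element. We answer it for extruded meshes with a no-slip bed and an otherwise stress-free boundary. The hypotheses, Assumptions~\ref{ass:mesh} and~\ref{ass:ratio}, bound the shape of the footprint cells, the slopes, the height-to-width ratio of the elements from above, and the ratio of neighboring non-zero thicknesses. They place no lower bound on any angle or layer thickness. Three features turn out to matter.
\begin{enumerate}
\item \emph{Tall stacks of thin layers.} These are measured by a number $\Lambda\in[1,\sqrt N]$. For positive thickness $c_0\gtrsim\Lambda^{-1}$, and the reverse inequality holds on quasi-uniform footprints, required to be three-colorable in three dimensions (Proposition~\ref{prop:main}).
\item \emph{Vertices of zero thickness.} Each gives rise to one explicit pressure mode, which decays exponentially away from the margin. These modes are spurious if the ice near the margin is shallow and the bed there is nearly planar. The rest of the spectrum obeys the lower bound in (i) (Proposition~\ref{prop:margin}). For wedges and cusps this leads to the exact order of $c_0$ (Proposition~\ref{prop:cusp}).
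\item \emph{Rapid thinning.} In two dimensions the lower bound holds for every thickness ratio below $7+4\sqrt3$, and it fails at that value (Proposition~\ref{prop:threshold}).
\end{enumerate}

Section~\ref{sec:formulation} describes the equations and the meshes. Section~\ref{sec:precond} recalls the preconditioner and earlier work. Section~\ref{sec:theory} contains the general bounds, Section~\ref{sec:models} works out three model problems, and Section~\ref{sec:summary} concludes.

\section{Problem Formulation}\label{sec:formulation}
\subsection{Governing Equations}
Let $d\in\{2,3\}$ and write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$. The footprint $\omega$ is a bounded interval or a connected Lipschitz polygon. With bed elevation $b$, thickness $H\geq0$ and surface $s=b+H$, the ice occupies
\[
\Omega=\{(x,z):x\in\omega,\ b(x)<z<s(x)\}.
\]
Velocity and pressure satisfy
\[
-\nabla\cdot(\nu\bfD\uvec)+\nabla\pi=\mathbf f,\qquad\nabla\cdot\uvec=0,\qquad
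\nu=\nu_0(\varepsilon^2+|\bfD\uvec|^2)^{\frac{p-2}{2}},
\]
where $\bfD$ is the symmetric gradient, $1<p\le2$ and $\varepsilon>0$. The velocity vanishes on the bed. The surface, and the lateral boundary if there is one, are stress free. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and indicate other sets by a subscript.

\subsection{Extruded Meshes}
The footprint carries a conforming triangulation with cells $K$, vertices $a_i$ and hat functions $\phi_i$, which span a space $R_h$. Let $\omega_i$ be the support of $\phi_i$, $h_i=\diam\omega_i$ and $m_i=\int_\omega\phi_i$. We write $l\sim i$ if $a_l\in\omega_i$, which includes $l=i$. The function $h$ equals $\diam K$ over $K$.

We take $b,H\in R_h$, with $H$ not identically zero on any cell, and put $H_i=H(a_i)$. The possibly empty set
\[
Z=\{i:H_i=0\}
\]
is called the \emph{margin}. The scaled height is $\sigma=(z-b)/H$. Arbitrary levels $0=\sigma_0<\dots<\sigma_N=1$ divide the ice over each cell into $N$ prisms, which are degenerate at the margin. The prisms are cut into simplices, without new nodes, in any conforming way. Let $\tau$ be the step function equal to $\tau_j=\sigma_j-\sigma_{j-1}$ on $(\sigma_{j-1},\sigma_j)$. For $i\notin Z$, the vertical edge over $a_i$ in layer $j$ has length $t_{ij}=\tau_jH_i$, and we set
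\[
\eta_i=h_i/H_i .
\]
Thus $\tau_j/\eta_i=t_{ij}/h_i$ is the height-to-width ratio of the elements at that edge.

A simplex $T$ has $d+1$ nodes over the $d$ vertices of a cell, so it has exactly one vertical edge, whose length we call $t_T$. If this edge lies over $a_i$, the vertical extent of $T$ over $x$ is $t_T\phi_i(x)$. These extents add up to $\tau_jH$ in a prism. Hence each vertical edge of a prism belongs to exactly one of its simplices, and that simplex has volume $t_T|K|/d$. The union $P_{ij}$ of the simplices sharing the edge over $a_i$ in layer $j$ therefore has volume $m_it_{ij}$, and the sets $P_{ij}$ tile $\Omega$.

\subsection{Discretization}
We use the MINI element \citep{ABF}. The pressure space $Q_h$ consists of the continuous piecewise affine functions on $\overline\Omega$. It contains $R_h$, regarded as functions independent of $z$. A velocity in $V_h$ is the sum of a continuous piecewise affine field vanishing on the bed and a combination of the element bubbles $b_T$, the products of the barycentric coordinates. The gradients of these two parts are orthogonal. Define
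\[
|q|_*=\sup_{\vvec\in V_h}\frac{(\nabla\cdot\vvec,q)}{\|\nabla\vvec\|}\le\sqrt d\,\|q\|,
\]
and let $\beta_1^2\le\beta_2^2\le\dots$ be the eigenvalues of the quadratic form $|q|_*^2$ relative to $\|q\|^2$ on $Q_h$. The \emph{inf-sup} constant is $c_0=\beta_1$. Let $Q_h^\circ$ be the subspace of pressures that vanish at the margin nodes. It has codimension $|Z|$, so
\begin{equation}\label{eq:minmax}
c_0\le c_0^\circ:=\inf_{q\in Q_h^\circ}\frac{|q|_*}{\|q\|}\le\beta_{|Z|+1}.
\end{equation}
If the thickness is positive, then $c_0^\circ=c_0$.

\section{Preconditioning}\label{sec:precond}
Each Picard or Newton step leads to a saddle-point system with viscous block $A$, divergence block $B$ and Schur complement $S=BA^{-1}B^\top$. With $\nu$ evaluated at the current iterate, both methods satisfy
\begin{equation}\label{eq:A}
(p-1)\|\nu^{1/2}\bfD\vvec\|^2\le\langle A\vvec,\vvec\rangle\le\|\nu^{1/2}\bfD\vvec\|^2 .
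\end{equation}
This is Lemma~2 of \citet{HA}, whose proof is pointwise and does not involve the boundary conditions. Following \citet{GO}, $S$ is approximated by the matrix $M_\nu$ with $\langle M_\nu q,q\rangle=\|\nu^{-1/2}q\|^2$. \citet{HA} bound the eigenvalues of $M_\nu^{-1}S$ from above by $d/(p-1)$. Their lower bounds are squares of \emph{inf-sup} constants, which they compute numerically.

Bounds for such constants on anisotropic meshes are known for some other elements. \citet{TS} treat $\mathbb Q_k\times\mathbb Q_{k-2}$, which \citet{ISG} use for ice sheets for this reason. \citet{BW} treat the lowest-order Taylor-Hood element on two-dimensional edge and corner patches. Like them, we control part of the pressure using only the velocity component across the thin direction. The MINI element is usually regarded as unstable on anisotropic meshes, on the basis of computations for enclosed flow; see \citet{AR}. We know of no earlier lower bound for it that is independent of the aspect ratio, and of no two-sided estimate on such meshes.

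Three ideas are borrowed from elsewhere. The last step in the proof of the lower bound is the argument of \citet{Verfurth}. Lemma~\ref{lem:mass} is a weighted stability estimate for the $L^2$ projection. Such estimates go back to \citet{CT}, and the elementwise eigenvalue criterion used here is that of \citet{BPS}. Finally, the length $\ell_i$ below is a one-dimensional version of the critical radius of a Schr\"odinger potential, and Lemma~\ref{lem:FP} is the corresponding Fefferman-Phong inequality \citep[see][]{Shen}.

\section{Theoretical Results}\label{sec:theory}
We begin with the two assumptions, which are in force throughout this section, and five lemmas.

\begin{assumption}\label{ass:mesh}
There is $L\ge1$ such that every cell in $\omega_i$ contains a ball of diameter $h_i/L$, the functions $b$ and $H$ are $L$-Lipschitz, $H\le L\diam\omega$, and $t_{ij}\le Lh_i$ for all $i,j$.
\end{assumption}

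\begin{assumption}\label{ass:ratio}
There is $\kappa<\kappa_d$ such that $H_i\le\kappa H_l$ whenever $l\sim i$ and $i,l\notin Z$. Here $\kappa_2=7+4\sqrt3\approx13.9$ and $\kappa_3=5+2\sqrt6\approx9.9$.
\end{assumption}

The constants hidden in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $\omega$, $L$ and $\kappa$. Each vertex has a bounded number of neighbors, and $h_i$, $m_i$, $H_i$ and $\eta_i$ are comparable between neighbors outside $Z$. A simplex $T$ has diameter $\lesssim h$. Differentiating an affine function $w$ along the non-vertical edges of $T$ gives
\begin{equation}\label{eq:grad}
|\nabla w|\lesssim|\partial_zw|+h^{-1}\osc_Tw .
\end{equation}
In particular $|\nabla b_T|\lesssim t_T^{-1}$. For $r\in R_h$ we have
\begin{equation}\label{eq:rnorm}
\|r\|^2=\sum_iH_i\int_\omega\phi_ir^2\simeq\sum_{i\notin Z}H_i\|r\|_{\omega_i}^2 .
\end{equation}

The mesh parameter in our bounds is
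\begin{equation}\label{eq:Lambda}
\Lambda=\max\Big\{1,\ \max_{i\notin Z}\frac{\ell_i}{\eta_i}\Big\},\qquad
\ell_i=\max\Big\{|I|:\ |I|\int_I\tau^2\,d\sigma\le\eta_i^4\Big\},
\end{equation}
where $I$ ranges over the subintervals of $[0,1]$. In words, $\ell_i/\eta_i$ is the largest $\lambda$ for which the column over $a_i$ has a segment of length $\lambda h_i$ on which the height-to-width ratio has root mean square at most $1/\lambda$. Since $\int_0^1\tau^{-1}=N$, H\"older's inequality gives $\int_I\tau^2\ge|I|^3/N^2$. Consequently
\begin{equation}\label{eq:Lambdabound}
\frac{\ell_i}{\eta_i}\le\min\Big\{\frac{H_i}{h_i},\sqrt N\Big\},\quad\text{and for equal layers}\quad
\frac{\ell_i}{\eta_i}=\min\Big\{\frac{H_i}{h_i},\frac{Nh_i}{H_i}\Big\}.
\end{equation}

\begin{lemma}\label{lem:cont}
The following hold.
\begin{enumerate}
\item For $q\in L^2(\Omega)$ there are $\vvec\in H^1(\mathbb R^d)^d$ and $\vvec_h\in V_h$, both zero on the bed and on the lateral boundary, with $\nabla\cdot\vvec=q$ in $\Omega$ and
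\[
\|\nabla\vvec\|+\|\nabla\vvec_h\|+\|h^{-1}(\vvec-\vvec_h)\|\lesssim\|q\|.
\]
\item $\|\nabla\vvec\|\lesssim\|\bfD\vvec\|$ for all $\vvec\in V_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two facts about a bounded John domain $\mcC$, with constants depending only on $d$ and the John constant \citep{ADM,DRS}. The divergence has a bounded right inverse $L^2_0(\mcC)\to H^1_0(\mcC)^d$. Also, for $\vvec\in H^1(\mcC)^d$ there is a constant matrix $J$ with $\|\nabla\vvec-J\|_\mcC\le C\|\bfD\vvec\|_\mcC$.

(i) Let $D=2L\diam\omega$ and $\mcC=\{x\in\omega,\ b<z<b+D\}$. This is a bi-Lipschitz image of $\omega\times(0,D)$, so its John constant is $\lesssim1$. Moreover $|\Omega|\le|\mcC|/2$. Extend $q$ to $\mcC$ by the constant that gives mean zero, let $\vvec\in H^1_0(\mcC)^d$ be given by the right inverse, and extend $\vvec$ by zero.

For each $i$ fix a ball $D_i\subset\mathbb R^d$ of radius $\simeq h_i$ at distance $\lesssim h_i$ from the origin, as follows. If $a_i$ is interior, we require $(a_i,b(a_i))+D_i$ to miss $\mcC$. If $a_i\in\partial\omega$, we require $(a_i,0)+D_i$ to miss $\omega\times\mathbb R$. Let $\vvec_h$ be piecewise affine, with value at a node $y$ over $a_i$ equal to the mean of $\vvec$ on $y+D_i$. Then $\vvec_h$ vanishes where required.

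Let $\mcM$ be the Hardy-Littlewood maximal function of $|\nabla\vvec|$. For almost every $X\in T$ and each node $y$ of $T$, the pointwise Poincar\'e inequality gives $|\vvec(X)-\vvec_h(y)|\lesssim h\mcM(X)$. The balls at the two ends of the vertical edge of $T$ are translates of each other, so $|\partial_z\vvec_h|\lesssim\mcM(X)$ on $T$. By \eqref{eq:grad}, $|\nabla\vvec_h|+h^{-1}|\vvec-\vvec_h|\lesssim\mcM$, and the maximal theorem concludes the proof.

(ii) Extend $\vvec$ by zero to the John domain $\{x\in\omega,\ s-D<z<s\}$. There $\nabla\vvec=0$ on at least half of the volume, so the norm of $J$ is at most $\sqrt2$ times that of $\nabla\vvec-J$.
\end{proof}

Part (i) shows that the continuous \emph{inf-sup} constant is bounded below on all these domains. Every instability found below is thus due to the discretization.

For values $y_l$ at the footprint vertices, define the averages
\[
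(Gy)_i=m_i^{-1}\sum_{l\sim i}(\phi_i,\phi_l)_\omega\,y_l .
\]
The weights are non-negative and sum to one. For $r\in R_h$ we apply $G$ to the values $r_l=r(a_l)$.

\begin{lemma}\label{lem:mass}
Let $W_i>0$, $i\notin Z$, have ratios at most $\kappa'<\kappa_d$ between neighbors. If $y$ vanishes on $Z$, then
\[
\sum_{i\notin Z}m_iW_iy_i^2\le C(\kappa')\sum_{i\notin Z}m_iW_i(Gy)_i^2 .
\]
\end{lemma}

\begin{proof}
For a cell $K$ with $n$ vertices outside $Z$, form the vectors $\xi=(W_i^{1/2}y_i)$ and $w_\pm=(W_i^{\pm1/2})$ in $\mathbb R^n$. Since $(\phi_i,\phi_l)_K=|K|(1+\delta_{il})/(d(d+1))$,
\[
\sum_{i\notin Z}m_iW_iy_i(Gy)_i=\sum_K\frac{|K|}{d(d+1)}\big(|\xi|^2+(w_+\cdot\xi)(w_-\cdot\xi)\big).
\]
As $w_+\cdot w_-=n$, the bracket is at least $\frac12(n+2-|w_+||w_-|)|\xi|^2$. The number $|w_+|^2|w_-|^2$ equals $1$ if $n=1$. It is at most $2+\kappa'+1/\kappa'<16$ if $n=2$. If $n=3$, it is convex in the middle weight, and hence at most $5+2(\kappa'+1/\kappa')<25$. In each case the bracket is at least $c(\kappa')|\xi|^2$ with $c(\kappa')>0$. The Cauchy-Schwarz inequality gives the claim.
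\end{proof}

Below, $|\cdot|_0$ denotes the norm of $L^2(0,1)$.

\begin{lemma}\label{lem:FP}
If $i\notin Z$, $f\in H^1(0,1)$ and $f(1)=0$, then
\[
|f|_0^2\le8\Lambda^2\big(\eta_i^2|f'|_0^2+\eta_i^{-2}|\tau f|_0^2\big).
\]
\end{lemma}

\begin{proof}
If $\ell_i=1$, then $|f|_0\le|f'|_0\le\Lambda\eta_i|f'|_0$. Otherwise divide $(0,1)$ into equal dyadic intervals $I$ with $\ell_i<|I|\le2\ell_i$. Each satisfies $|I|\int_I\tau^2>\eta_i^4$, so
\[
\int_If^2\le2|I|\min_If^2+2|I|^2\int_If'^2\le2|I|^2\Big(\eta_i^{-4}\int_I\tau^2f^2+\int_If'^2\Big).
\]
Sum over $I$ and use $|I|\le2\Lambda\eta_i$.
\end{proof}

The next lemma states what the bubbles and the vertical velocities detect. For $q\in Q_h$ let $q_i(\sigma)=q(a_i,b(a_i)+\sigma H_i)$, which is constant if $i\in Z$. For functions of $\sigma$ indexed by $i$, or by $i$ and $l$, we write
\[
[f_i]^2=\sum_{i\notin Z}m_iH_i|f_i|_0^2,\qquad[f_{il}]^2=\sum_{i\notin Z}\sum_{l\sim i}m_iH_i|f_{il}|_0^2 .
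\]

\begin{lemma}\label{lem:columns}
For every $q\in Q_h$ there are $g_i\in H^1(0,1)$, with $g_i(1)=0$ for all $i$ and $g_i=0$ for $i\in Z$, such that
\begin{enumerate}
\item $[\tau q_i']+[\tau\eta_i^{-1}(q_i-q_l)]\lesssim|q|_*$,
\item $[(Gq)_i-g_i]+[\eta_ig_i']\lesssim|q|_*$,
\item $[\tau\eta_i^{-1}(g_i-q_l)]\lesssim|q|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Testing with $-\sum_Tt_T^2b_T\nabla q$ and integrating by parts gives
\begin{equation}\label{eq:bubble}
\sum_Tt_T^2\|\nabla q\|_T^2\lesssim|q|_*^2 .
\end{equation}
Let $\Delta_{ij}=q_i(\sigma_j)-q_i(\sigma_{j-1})$, which is the value of $\tau q_i'$ in layer $j$. On $P_{ij}$ it equals $t_{ij}\partial_zq$, so \eqref{eq:bubble} bounds $[\tau q_i']$. For $l\sim i$, take a simplex $T\subset P_{ij}$ with a node over $a_l$. In layer $j$ we have $|q_i-q_l|\lesssim h_i|\nabla q|_T|+|\Delta_{lj}|$. Multiply by $\tau_j/\eta_i=t_T/h_i\le L$ and use $|T|\simeq m_iH_i\tau_j$. Summation gives the second bound.

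(ii) For $i\notin Z$, let $\mu_i(\sigma)$ be the step function whose value in layer $j$ is the mean of $q$ on $P_{ij}$. The mean of $q$ on a simplex $T\subset P_{ij}$ over $K$ is the average of $d+1$ nodal values. Two of these are taken over $a_i$, and one over each other vertex of $K$. Since $|T|=t_{ij}|K|/d$, the column over $a_l$ enters $\int_Tq$ with total weight $t_{ij}(\phi_i,\phi_l)_K$. Hence $|\mu_i-(Gq)_i|\le\max_{l\sim i}|\Delta_{lj}|$ in layer $j$, and by (i)
\begin{equation}\label{eq:mu}
[\mu_i-(Gq)_i]\lesssim|q|_* .
\end{equation}

Let $F_i\in H^1(0,1)$ with $F_i(0)=0$ solve
\[
\int_0^1\big(F_i'\varphi'+\eta_i^{-2}F_i\varphi\big)=\int_0^1\mu_i\varphi'\qquad\text{for all }\varphi\in H^1(0,1)\text{ with }\varphi(0)=0 .
\]
Put $g_i(\sigma)=\eta_i^{-2}\int_\sigma^1F_i$. Integration by parts shows that $\mu_i=F_i'+g_i$. Taking $\varphi=F_i$, we obtain
\[
Y:=[\mu_i-g_i]^2+[\eta_ig_i']^2=[F_i']^2+[\eta_i^{-1}F_i]^2=\sum_{i\notin Z}m_iH_i\int_0^1\mu_iF_i' .
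\]
Let $w$ be piecewise affine with nodal values $H_iF_i(\sigma_j)$, and zero at the margin. On $P_{ij}$, $\partial_zw$ is the mean of $F_i'$ over layer $j$. Thus $(\partial_zw,q)=Y$ and $\|\partial_zw\|^2\le Y$. In layer $j$ we have $\tau_j\max F_i^2\le2\int F_i^2+2\tau_j^2\int F_i'^2$, and the part of that layer over $\omega_i$ has volume $\lesssim m_iH_i\tau_j$. With $\tau_j\le L\eta_i$ this gives
\[
\sum_T|T|\,h^{-2}\max_Tw^2\lesssim[\eta_i^{-1}F_i]^2+[F_i']^2=Y .
\]
By \eqref{eq:grad}, $\|\nabla w\|^2\lesssim Y$. Testing with the vertical field $(0,w)$ yields $Y\lesssim|q|_*^2$, and (ii) follows from \eqref{eq:mu}.

(iii) Write $g_i-q_l=(g_i-(Gq)_i)+((Gq)_i-q_i)+(q_i-q_l)$. The middle term is an average of differences $q_k-q_i$ with $k\sim i$. Now use (i), (ii) and $\tau/\eta_i\le L$.
\end{proof}

The last lemma bounds $|r|_*$ from above for pressures independent of $z$. It involves the local shallowness
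\[
\delta_i=H_i/h_i+\osc_{\omega_i}\nabla b\qquad(i\notin Z).
\]

\begin{lemma}\label{lem:flat}
For every $r\in R_h$,
\[
|r|_*^2\lesssim\sum_{i\notin Z}m_iH_i(Gr)_i^2+\sum_{i\notin Z}\delta_i^2H_i\|r\|_{\omega_i}^2 .
\]
Here $\kappa$ may be any finite number.
\end{lemma}

\begin{proof}
For $\vvec\in V_h$, let $\mathbf F(x)$ be the integral of its horizontal part from bed to surface, and let $\mathbf V_i$ be its value at the surface node over $a_i$. The field vanishes on the bed and the bubbles vanish on the surface, so
\[
(\nabla\cdot\vvec,r)=\int_\omega r\,\nabla_x\cdot\mathbf F+\sum_{i\notin Z}\int_{\omega_i}r\phi_i\,\mathbf V_i\cdot(-\nabla s,1).
\]
Every cell $K$ has a vertex $i\notin Z$. On $K$ the function $\mathbf F$ is a polynomial of degree at most $d+2$, because each simplex lies between two affine graphs over $K$. Also $|\mathbf F|^2\le H^3\int_b^s|\partial_z\vvec|^2dz$. An inverse inequality therefore bounds the contribution of $K$ to the first integral by $C\delta_iH_i^{1/2}\|r\|_K\|\partial_z\vvec\|_{\Omega_K}$, where $\Omega_K$ is the ice over $K$.

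On $\omega_i$ we have $|\nabla H|\lesssim H_i/h_i$, and so $\osc_{\omega_i}\nabla s\lesssim\delta_i$. Replacing $\nabla s$ by one of its values, we bound the $i$th term of the sum by
\[
C|\mathbf V_i|\big(m_i|(Gr)_i|+\delta_im_i^{1/2}\|r\|_{\omega_i}\big).
\]
Finally, integrate the piecewise affine part of $\vvec$ along the vertical edges. Since $|P_{ij}|=m_it_{ij}$, this gives $\sum_{i\notin Z}m_i|\mathbf V_i|^2/H_i\le\|\nabla\vvec\|^2$. The Cauchy-Schwarz inequality completes the proof.
\end{proof}

\begin{proposition}[The \emph{inf-sup} constant without margin pressures]\label{prop:main}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:ratio} hold.
\begin{enumerate}
\item We have $c_0^\circ\gtrsim\Lambda^{-1}\ge N^{-1/2}$.
\item Suppose in addition that $h_i\le Lh_l$ for all $i,l$. If $d=3$, suppose also that the footprint vertices can be given three colors so that every cell has all three. Then $c_0^\circ\simeq\Lambda^{-1}$.
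\end{enumerate}
If $H>0$ on $\overline\omega$, both statements hold for $c_0$.
\end{proposition}

\begin{proof}
Proof of (i): Let $q\in Q_h^\circ$ and take $g_i$ from Lemma~\ref{lem:columns}. We first show that
\begin{equation}\label{eq:gdiff}
[g_i-g_l]\lesssim\Lambda|q|_* .
\end{equation}
For $l\notin Z$, apply Lemma~\ref{lem:FP} to $f=g_i-g_l$. The terms with $f'$ are controlled by Lemma~\ref{lem:columns}(ii). Since $f=(g_i-q_l)-(g_l-q_l)$, the terms with $\tau f$ are controlled by Lemma~\ref{lem:columns}(iii). For $l\in Z$ we have $g_l=0$ and $H_i\le Lh_i$, so
\begin{equation}\label{eq:shallow}
|g_i|_0\le|g_i'|_0\le L\eta_i|g_i'|_0 .
\end{equation}
This proves \eqref{eq:gdiff}.

Next, $G(q-g)=(Gq-g)+(g-Gg)$, and $q_i-g_i$ vanishes for $i\in Z$. Apply Lemma~\ref{lem:mass} with $W_i=H_i$ for each $\sigma$ and integrate. By Lemma~\ref{lem:columns}(ii) and \eqref{eq:gdiff},
\begin{equation}\label{eq:qg}
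[q_i-g_i]\lesssim\Lambda|q|_* .
\end{equation}

Define $g(x,z)=\sum_l\phi_l(x)g_l(\sigma)$. This function is continuous on $\overline\Omega$ and zero on the surface. On the prism over $K$ in layer $j$, both $q$ and $\sum_l\phi_lq_l(\sigma)$ differ from $\sum_l\phi_lq_l(\sigma_j)$ by at most $\max_{a_l\in K}|\Delta_{lj}|$. Over a cell with a vertex $i\notin Z$,
\[
\nabla g=\sum_l(g_l-g_i)\nabla\phi_l+\sum_{l\notin Z}g_l'\,\phi_l\nabla\sigma,\qquad|\phi_l\nabla\sigma|\lesssim\frac{\phi_l}{H}\le\frac1{H_l}.
\]
Using $dz=H\,d\sigma$, Lemma~\ref{lem:columns}, \eqref{eq:gdiff} and \eqref{eq:qg}, we conclude that
\[
\|q-g\|+\|h\nabla g\|\lesssim\Lambda|q|_* .
\]
Now take $\vvec$ and $\vvec_h$ from Lemma~\ref{lem:cont}(i). The product $(\vvec-\vvec_h)g$ vanishes on all of $\partial\Omega$, and therefore
\[
\|q\|^2=(\nabla\cdot\vvec_h,q)+(\nabla\cdot(\vvec-\vvec_h),q-g)-(\vvec-\vvec_h,\nabla g)\lesssim\Lambda|q|_*\|q\|.
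\]
Together with \eqref{eq:Lambdabound}, this proves (i).

Proof of (ii): We construct a localized checkerboard pressure. Since $c_0^\circ\le\sqrt d$, we may assume that $\Lambda$ exceeds any fixed constant. Let the vertex $k$ and the interval $I$ attain the maximum in \eqref{eq:Lambda}, and write $\eta=\eta_k$. Then $|I|=\Lambda\eta\le1$ and $H_k\ge\Lambda h_k$. As $\tau\le L\eta$, $I$ contains an interval $I'$ made of whole layers with $|I'|\ge|I|/2$.

Let $\psi(\sigma)$ be the symmetric hat function of height one on $I'$, and let
\[
\zeta(x)=\max\{0,\ 1-4L|x-a_k|/(\Lambda h_k)\}.
\]
Let $U$ be the union of the cells that meet the support of $\zeta$, and put $\mcB=\{x\in U,\ \sigma\in I'\}$. On $U$ we have $H\simeq H_k$. The choice of $I$ gives
\begin{equation}\label{eq:window}
\|\tau/\eta\|_\mcB\lesssim\Lambda^{-1}|\mcB|^{1/2}.
\end{equation}

Choose $r\in R_h$ with vertex values $1,-1$ on every cell if $d=2$, and $1,-1,0$ if $d=3$. It has mean zero on every cell. Let $q\in Q_h^\circ$ have the nodal values $r_i\zeta(a_i)\psi(\sigma_j)$. It is supported in $\mcB$. Over $K$ it differs by $O(\Lambda^{-1})$ from $\zeta_Kr(x)\psi(\sigma)$, where $\zeta_K$ is the value of $\zeta$ at the barycenter. Because $\omega$ is Lipschitz and $\Lambda h_k\le L\diam\omega$, we have $\zeta_K\ge1/2$ on a fixed fraction of $U$. Hence $\|q\|^2\simeq|\mcB|$, and it suffices to prove
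\begin{equation}\label{eq:goal}
|(\nabla\cdot\vvec,q)|\lesssim\Lambda^{-1}|\mcB|^{1/2}\|\nabla\vvec\|
\end{equation}
separately for bubble fields and for piecewise affine fields.

For a bubble field, $\|\vvec\|_T\le t_T\|\partial_z\vvec\|_T$. Also $|\nabla q|\lesssim h_k^{-1}$ by \eqref{eq:grad}. Integration by parts and \eqref{eq:window} give \eqref{eq:goal}.

For a piecewise affine field we may replace $q$ by $\zeta_Kr\psi$. Put $\hat\vvec(x,\sigma)=\vvec(x,b+\sigma H)$, and let $\hat\vvec_{\rm hor}$ be its horizontal part. Then
\[
\int_{\Omega_K}r\psi\,\nabla\cdot\vvec=\int_{I'}\!\int_Kr\psi\,\big(H\,\nabla_x\cdot\hat\vvec_{\rm hor}+\nvec\cdot\partial_\sigma\hat\vvec\big)\,dx\,d\sigma,
\]
where $\nvec(\sigma)=(-\nabla b-\sigma\nabla H,1)$ does not depend on $x\in K$. In the second term we integrate by parts in $\sigma$. We have $|(\psi\nvec)'|\lesssim(\Lambda\eta)^{-1}$, and $|\int_Kr\hat\vvec\,dx|\lesssim h_k\int_K|\nabla_x\hat\vvec|\,dx$ because $r$ has mean zero. This term is therefore $\lesssim\Lambda^{-1}\int_{\mcB\cap\Omega_K}|\nabla\vvec|$.

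For the first term, consider the prism in layer $j$. Let $\Theta$ be the maximum of $|\nabla\vvec|$ on it. This is comparable to the mean of $|\nabla\vvec|$, since the simplices of the prism have comparable volumes. The function $\mathbf e=\vvec-\hat\vvec(x,\sigma_j)$ is piecewise affine, with nodal values $\lesssim\tau_jH_k\Theta$. Its derivatives along a non-vertical face of a simplex are thus $\lesssim\Theta\tau_j/\eta$. Such a face and a surface $\sigma=\text{const}$ are affine graphs over $K$ inside the same prism, so their slopes differ by $O(\tau_j/\eta)$. It follows that $|\nabla_x\hat{\mathbf e}|\lesssim\Theta\tau_j/\eta$. Hence $\nabla_x\cdot\hat\vvec_{\rm hor}$ equals a constant of size $O(\Theta)$, up to an error $O(\Theta\tau_j/\eta)$. Moreover $|\int_KHr|\lesssim h_k|K|\le\Lambda^{-1}H_k|K|$. The first term is therefore $\lesssim\int_{\mcB\cap\Omega_K}(\Lambda^{-1}+\tau/\eta)|\nabla\vvec|$. Summing over $K$ and using \eqref{eq:window} gives \eqref{eq:goal}.
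\end{proof}

\begin{remark}
The test fields in (i) vanish on the bed, and their horizontal parts vanish on the lateral boundary. The construction in (ii) uses no boundary condition. Proposition~\ref{prop:main} therefore remains true if slip is allowed on part of the bed, or if the lateral boundary is an impenetrable wall with slip.
\end{remark}

We turn to the margin. Vertical velocities see a pressure $r\in R_h$ only through the numbers $(Gr)_i$ with $i\notin Z$, because a margin node belongs to the bed and cannot move. The \emph{margin modes} are the elements of
\[
\mcR=\{r\in R_h:\ (r,\phi_i)_\omega=0\text{ for all }i\notin Z\}.
\]
The footprint mass matrix is positive definite, so a margin mode is determined by its values on $Z$, and these are arbitrary. Thus $\dim\mcR=|Z|$ and $Q_h=Q_h^\circ\oplus\mcR$.

Let $n_i$ be the number of edges in a shortest path from $a_i$ to the margin. Fix $\vartheta\in(0,1)$, depending only on $\kappa$ and $d$, with $\kappa\vartheta^{-2}<\kappa_d$. Set
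\[
\delta_-=\min_{n_i=1}H_i/h_i,\qquad\delta_+=\max_{i\notin Z}\vartheta^{n_i}\delta_i .
\]
Because of the factor $\vartheta^{n_i}$, $\delta_+$ can be small even when the interior of the glacier is thick.

\begin{proposition}[Margin modes]\label{prop:margin}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:ratio} hold, and let $Z\neq\emptyset$.
\begin{enumerate}
\item Every $r\in\mcR$ satisfies
\[
\sum_{i\notin Z}\vartheta^{-2n_i}H_i\|r\|_{\omega_i}^2\lesssim\|r\|^2\qquad\text{and}\qquad|r|_*\lesssim\delta_+\|r\|.
\]
\item We have
\[
\frac{\delta_-}{N\Lambda}\lesssim c_0=\beta_1\le\dots\le\beta_{|Z|}\lesssim\delta_+,\qquad\beta_{|Z|+1}\gtrsim\frac1\Lambda .
\]
\end{enumerate}
In particular, if $\delta_+\to0$ while $N$ stays bounded, the first $|Z|$ of the $\beta_n$ tend to zero and all others stay bounded below.
\end{proposition}

\begin{proof}
Proof of (i): Split $r=r^\circ+r^Z$ with $r^Z=\sum_{l\in Z}r_l\phi_l$. For $i\notin Z$ we have $(Gr^\circ)_i=-(Gr^Z)_i$. This vanishes unless $n_i=1$, and its modulus is at most $\max_{\omega_i}|r|$. Lemma~\ref{lem:mass} with $W_i=\vartheta^{-2n_i}H_i$, together with \eqref{eq:rnorm}, gives
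\[
\sum_{i\notin Z}m_iW_ir_i^2\lesssim\sum_{n_i=1}H_i\|r\|_{\omega_i}^2\lesssim\|r\|^2 .
\]
The left-hand side controls the terms with $n_i\ge2$ in the first claim, and the middle sum controls those with $n_i=1$. The second claim now follows from Lemma~\ref{lem:flat}.

Proof of (ii): The bound on $\beta_{|Z|}$ follows from (i) and the min-max principle. The bound on $\beta_{|Z|+1}$ follows from \eqref{eq:minmax} and Proposition~\ref{prop:main}.

It remains to bound $c_0$ from below. For $q\in Q_h$ let $q^Z=\sum_{l\in Z}q_l\phi_l$. Lemma~\ref{lem:columns}(ii) and (iii), \eqref{eq:shallow} and $\tau/\eta_i\le L$ give
\[
\sum_{n_i=1}\ \sum_{l\sim i,\ l\in Z}m_iH_i\,\eta_i^{-2}|\tau|_0^2\,q_l^2\lesssim|q|_*^2 .
\]
Here $|\tau|_0\ge1/N$ and $\eta_i^{-1}\ge\delta_-$, so $\|q^Z\|\lesssim N\delta_-^{-1}|q|_*$ by \eqref{eq:rnorm}. Proposition~\ref{prop:main} applied to $q-q^Z$ yields $\|q\|\lesssim\Lambda(|q|_*+\|q^Z\|)$. Since $\delta_-\le L$, the claim follows.
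\end{proof}

\begin{corollary}[Eigenvalue bounds for $M_\nu^{-1}S$]\label{cor:eig}
Let Assumptions~\ref{ass:mesh} and~\ref{ass:ratio} hold, and let $\chi=\sup_\Omega\nu/\inf_\Omega\nu$. For both Picard and Newton linearization, the eigenvalues $\lambda_1\le\lambda_2\le\dots$ of $M_\nu^{-1}S$ satisfy
\[
\chi^{-1}\beta_n^2\le\lambda_n\lesssim\frac{\chi}{p-1}\,\beta_n^2 .
\]
In particular $\lambda_{|Z|+1}\gtrsim(\chi\Lambda^2)^{-1}\ge(\chi N)^{-1}$, and $\lambda_{|Z|}\lesssim\chi\delta_+^2/(p-1)$ if $Z\ne\emptyset$.
\end{corollary}

\begin{proof}
We have $\langle Sq,q\rangle=\sup_\vvec(\nabla\cdot\vvec,q)^2/\langle A\vvec,\vvec\rangle$. By \eqref{eq:A} and Lemma~\ref{lem:cont}(ii),
\[
\frac{|q|_*^2}{\sup\nu}\le\langle Sq,q\rangle\lesssim\frac{|q|_*^2}{(p-1)\inf\nu}.
\]
Also $\langle M_\nu q,q\rangle$ lies between $\|q\|^2/\sup\nu$ and $\|q\|^2/\inf\nu$. Now apply the min-max principle.
\end{proof}

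\begin{remark}
The Taylor-Hood velocity space contains the field $(0,(z-b)r)$ for every $r\in R_h$. Its divergence is $r$, and its gradient has norm $\lesssim\|r\|$ when $H_i\lesssim h_i$ for all $i$. On such shallow meshes the margin modes are therefore not spurious for that element.
\end{remark}

\section{Model Problems}\label{sec:models}
The three examples below show the three mechanisms. In each of them $\omega=(0,1)^{d-1}$, $b=0$, the footprint mesh is uniform with step $h$, and the layers are equal. We write $\varrho=2-\sqrt3$, so that $r_i=(-\varrho)^i$ solves $r_{i-1}+4r_i+r_{i+1}=0$.

\subsection{A slab}
Let $H\le\min\{1,Nh\}$ be a positive constant. If $d=3$, let all footprint diagonals be parallel, which makes the mesh three-colorable. Proposition~\ref{prop:main} and \eqref{eq:Lambdabound} give
\[
c_0\simeq\min\Big\{1,\ \frac hH+\frac H{Nh}\Big\}.
\]
Start from isotropic elements, $H=Nh$, and flatten the mesh. The constant first falls to order $N^{-1/2}$, reached at $H=\sqrt Nh$. It then \emph{recovers}, and is of order one for all $H\le h$. The bound $N^{-1/2}$ is thus attained, and the meshes with the smallest angles are, in order of magnitude, as stable as the isotropic ones.

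\subsection{A wedge or cusp}
\begin{proposition}\label{prop:cusp}
Let $d=2$, $h=1/N$, $a_i=ih$ and $H_i=(ih)^\alpha$ for $0\le i\le N$, where $1\le\alpha\le2$. For every choice of diagonals, and with absolute constants,
\[
c_0\simeq h^{\max\{1/2,\ \alpha-1\}}.
\]
\end{proposition}

\begin{proof}
The assumptions hold with $L=2$, $\kappa=4$ and $Z=\{0\}$. Some column has $H_i\simeq h^{1/2}$, so $\Lambda\simeq h^{-1/2}$ by \eqref{eq:Lambdabound}. Put $\delta=H_1/h=h^{\alpha-1}$. Since $\delta_i\le i^2\delta$, we have $\delta_+\lesssim\delta$. Propositions~\ref{prop:main} and~\ref{prop:margin} give $c_0\lesssim\min\{\Lambda^{-1},\delta\}$, which is the upper bound.

For the lower bound we may take $N$ large, by Proposition~\ref{prop:margin}(ii). Write $q=q^\circ+r$ with $q^\circ\in Q_h^\circ$ and $r\in\mcR$. Explicitly,
\[
r_i=(-1)^i\frac{\varrho^i+\varrho^{2N-i}}{1+\varrho^{2N}}\,r_0,\qquad\|r\|^2\simeq hH_1r_0^2 .
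\]
The weights $W_i=\min\{H_i,h^2/H_i\}$ have ratios at most $4$ between neighbors. Lemma~\ref{lem:columns}(ii) and $|g_i|_0\le|g_i'|_0$ give $\sum_{i\ge1}m_iW_i|(Gq)_i|_0^2\lesssim|q|_*^2$. Since $(Gq)_i=(Gq^\circ)_i$ for $i\ge1$, Lemma~\ref{lem:mass} gives the same bound for $\sum_{i\ge1}m_iW_i|q_i^\circ|_0^2$. As $W_1\simeq W_2\simeq H_1$, we obtain
\begin{equation}\label{eq:tip}
\|q^\circ\|_{\Omega\cap\{x<2h\}}\lesssim|q|_* .
\end{equation}

Let $\uvec$ be the horizontal piecewise affine field with nodal values $\sigma_j(1-\sigma_j)$ over $a_1$ and zero elsewhere. It vanishes on $\partial\Omega$, and $\|\nabla\uvec\|^2\lesssim h/H_1$ by \eqref{eq:grad}. Summing over triangles, its integral over the ice between $a_1$ and $a_l$, $l\in\{0,2\}$, is $\frac h{36}(2H_1+H_l)(1+O(h))$. Integration by parts therefore gives
\begin{align*}
36(\nabla\cdot\uvec,r)&=2H_1(r_0-r_1)-(2H_1+H_2)(r_2-r_1)+O(hH_1|r_0|)\\
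&=H_1r_0\big((1+\varrho)(2-(2+2^\alpha)\varrho)+O(h)\big).
\end{align*}
Because $6\varrho<2$, it follows that $|(\nabla\cdot\uvec,r)|\gtrsim\delta\|r\|\|\nabla\uvec\|$. Writing $r=q-q^\circ$ and using \eqref{eq:tip}, we get $\delta\|r\|\lesssim|q|_*$. Proposition~\ref{prop:margin}(i) then gives $|r|_*\lesssim|q|_*$. By Proposition~\ref{prop:main},
\[
\|q\|\lesssim\Lambda(|q|_*+|r|_*)+\|r\|\lesssim(\Lambda+\delta^{-1})|q|_* .\qedhere
\]
\end{proof}

For $\alpha<3/2$, which includes a wedge of fixed angle, the order of $c_0$ is set by a checkerboard located where $H\simeq h^{1/2}$. For $\alpha>3/2$ it is set by the single mode at the tip.

\subsection{Rapid thinning}
\begin{proposition}\label{prop:threshold}
Let $d=2$, $h=1/n$ and $H_i=h^2(7+4\sqrt3)^{i-n}$ for $0\le i\le n$, with any $N$. Then Assumption~\ref{ass:mesh} holds with $L=2$, the thickness is positive and $\Lambda=1$, but $c_0\lesssim n^{-1/2}$. Hence Proposition~\ref{prop:main}(i) fails for $\kappa=\kappa_2$.
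\end{proposition}

\begin{proof}
Since $H_i/h_i\le h$, we have $\Lambda=1$ and $\delta_i\le h$. Take $r_i=(-\varrho)^i$. As $7+4\sqrt3=\varrho^{-2}$, we have $H_ir_i^2=H_0$ for all $i$, so $\|r\|^2\simeq nhH_0$. Moreover $(Gr)_i=0$ for $0<i<n$. Lemma~\ref{lem:flat} gives $|r|_*^2\lesssim hH_0+h^2\|r\|^2\lesssim n^{-1}\|r\|^2$.
\end{proof}

\section{Summary and Conclusion}\label{sec:summary}
On extruded meshes satisfying Assumptions~\ref{ass:mesh} and~\ref{ass:ratio}, the MINI element tolerates arbitrarily flat elements. For positive thickness its \emph{inf-sup} constant is at least of order $\Lambda^{-1}\ge N^{-1/2}$, and $\Lambda^{-1}$ is the exact order on the footprints of Proposition~\ref{prop:main}(ii). With few layers this loss is mild. The loss at a shallow no-slip margin of zero thickness can be arbitrarily large, but it affects only one mode per margin vertex. The bound $\Lambda^{-1}$ is restored if the discretization is changed so that the pressure vanishes at the margin nodes. It is also restored by a positive minimum thickness, provided that the thickness ratios stay below $\kappa_d$.

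The unstructured meshes of \citet{HA} are not extruded, so our results do not apply to them directly, and we have made no computations. The results do suggest an explanation of their experiment that could be tested: the small constant may come from a margin mode at the resolved cusp, and the extruded mesh may help because it resolves the cusp less well. We have not determined whether $\kappa_3$ is optimal, or how far the factor $\chi$ in Corollary~\ref{cor:eig} can be reduced.

\end{document}
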